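\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\smi}{\textsc{smi}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rin}{\operatorname{in}}
\newcommand{\rout}{\operatorname{out}}

\title{Faster algorithms for regret-equal and\\ min-regret sum stable matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Stable Marriage problem with Incomplete lists} (\smi), a stable matching is \emph{regret-equal} if the worst rank among the men is as close as possible to the worst rank among the women. Cooper and Manlove found such a matching in $O(d_0nm)$ time and asked whether this can be improved. Here there are $n$ agents on each side, the preference lists have $m$ entries in all, and $d_0$ is the gap between the two worst ranks in the man-optimal stable matching. We remove the factor $d_0$. In $O(nm)$ time our algorithm determines every pair of worst ranks that occurs in a stable matching, so the worst-case bound falls from $O(n^4)$ to $O(n^3)$. Assuming the Orthogonal Vectors conjecture, no algorithm for regret-equality runs in $O((nm)^{1-\varepsilon})$ time, even if $d_0=1$ and every list has length at most $5$. Dense instances with small $d_0\geq1$ can nevertheless be solved faster: a second algorithm takes $O((nm)^{2/3}(d_0n)^{\omega/3}\log m)$ time, where $\omega$ is any attainable exponent for matrix multiplication. Finally, we find a \emph{min-regret sum} stable matching, which minimises the sum of the two worst ranks, in $O(m)$ time. All three algorithms are deterministic.
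\end{abstract}

\section{Introduction}

\subsection{Background}
The Stable Marriage problem of Gale and Shapley \cite{GS62} asks for a pairing of men with women from which no two people would wish to defect together. We consider its version with incomplete lists, \smi. An instance has a set $U$ of $n$ men and a set $W$ of $n$ women, and each of these agents lists some members of the other set in strict order of preference. We write $m$ for the number of list entries in the instance, and $\rank(x,y)$ for the position of $y$ on the list of $x$. A man and a woman who list each other form an \emph{acceptable pair}, and a \emph{matching} is a set of disjoint acceptable pairs. An acceptable pair \emph{blocks} a matching if each of its members is unassigned or prefers the other member to their own partner. A matching that no pair blocks is \emph{stable}.

Every instance has a \emph{man-optimal} stable matching $M_0$, which is the best stable matching for every man and the worst for every woman, and a \emph{woman-optimal} stable matching $M_z$ with the opposite property \cite{GS62,GI89}. All stable matchings assign the same agents \cite{GS85}. As in \cite{CM20}, we assume that they assign everyone, so that $2n\leq m\leq 2n^2$.

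For a stable matching $M$, let $d_U(M)$ be the largest rank that a man gives his partner, and $d_W(M)$ the largest rank that a woman gives hers. These are the \emph{man-degree} and \emph{woman-degree} of $M$, and $(d_U(M),d_W(M))$ is its \emph{degree pair}. We call $(a,b)$ \emph{attainable} if it is the degree pair of some stable matching. Let $(a_0,b_0)$ and $(a_z,b_z)$ be the degree pairs of $M_0$ and $M_z$, and put
\[ d_0=|a_0-b_0|,\qquad d_s=a_z-a_0 . \]
Every attainable pair $(a,b)$ satisfies $a_0\leq a\leq a_z$ and $b_z\leq b\leq b_0$.

Three notions of fairness are based on degrees. A \emph{minimum regret} stable matching minimises $\max\{d_U(M),d_W(M)\}$, and Gusfield \cite{Gus87} showed how to find one in linear time. Cooper and Manlove \cite{CM20} (see also \cite{Coo20}) introduced the other two.
\begin{itemize}
\item A \emph{regret-equal} stable matching minimises the \emph{regret-equality score} $r(M)=|d_U(M)-d_W(M)|$. The main result of \cite{CM20} is that one can be found in $O(d_0nm)$ time, by Algorithm REDI.
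\item A \emph{min-regret sum} stable matching minimises the \emph{regret sum} $d_U(M)+d_W(M)$. The same paper finds one in $O(d_sm)$ time.
\end{itemize}
Cooper and Manlove left open whether either bound can be lowered, and we know of no later improvement. Sheng and Yokoi \cite{SY26} recently gave a polynomial-time algorithm for a different gap objective, which compares the best-off agent with the worst-off agent.

\subsection{Motivation}
Regret-equality is attractive because it balances the two sides of a market and is tractable. If the two sides are compared by their total ranks instead, minimising the difference is NP-hard \cite{Kat93}. However, $d_0$ can be as large as $n-1$, so the bound for Algorithm REDI is $O(n^4)$ on complete lists, whereas a minimum regret stable matching takes only $O(n^2)$ time.

The difficulty is that $|a-b|$ is not monotone in $a$ and $b$. For minimum regret it is enough to impose upper bounds on the two degrees. For regret-equality we may have to make some man, and at the same time some woman, exactly as badly off as prescribed. Our aim is to determine how much this additional requirement costs.

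\subsection{Contribution}
Table \ref{tab:bounds} lists our upper bounds. Throughout, $\omega\in[2,3]$ is any constant such that two $N\times N$ Boolean matrices can be multiplied deterministically in $O(N^\omega)$ time. One may take $\omega=2.372$ \cite{ADV25}, and by recent preprints any $\omega>9/4$ \cite{Ope26,Pas26}. Running times refer to the word RAM.

\begin{table}[h]
\centering
\begin{tabular}{l|ll}
\hline\hline
Task & Cooper and Manlove & This paper\\
\hline
Regret-equal & $O(d_0nm)$ & $O(nm)$\\
Regret-equal, $d_0\geq1$ & $O(d_0nm)$ & $O((nm)^{2/3}(d_0n)^{\omega/3}\log m)$\\
All attainable degree pairs & not considered & $O(nm)$\\
Min-regret sum & $O(d_sm)$ & $O(m)$\\
\hline\hline
\end{tabular}
\caption{Running times for degree-based problems in \smi.}
\label{tab:bounds}
\end{table}

Our main result is the \emph{Degree Pair Chain Algorithm} (DPC), which finds all attainable degree pairs in $O(nm)$ time (Theorem \ref{thm:dpc}). It can therefore optimise any function of the two degrees. In particular it returns a regret-equal stable matching of least regret sum, the tie-breaking rule preferred in \cite{CM20}. We complement this with a conditional lower bound. Unless the Orthogonal Vectors conjecture is false, the time $O(nm)$ cannot be replaced by $O((nm)^{1-\varepsilon})$ for any $\varepsilon>0$, even for instances with $d_0=1$ and lists of length at most $5$ (Corollary \ref{cor:ov}).

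Those hard instances are sparse. The \emph{Regret-Equal Matrix Multiplication Algorithm} (REMM) goes below $nm$ when the lists are long and $d_0$ is small (Theorem \ref{thm:remm}). With $\omega$ close to $9/4$, it takes $O(d_0^{3/4}n^{11/4+\varepsilon})$ time on complete lists, for any fixed $\varepsilon>0$. This improves on $O(d_0n^3)$ by a factor of at least $n^{1/4-\varepsilon}$ for every $d_0\geq1$, and is truly subcubic when $d_0\leq n^{1/3-\delta}$ for a fixed $\delta>0$. Lastly, the preprocessing used by Algorithm DPC yields a min-regret sum stable matching in linear time (Theorem \ref{thm:lrs}).

\subsection{Structure of the paper}
Section \ref{sec:structure} recalls rotations and defines the labels that all our algorithms use. Algorithms DPC and REMM are described in Sections \ref{sec:dpc} and \ref{sec:remm}, and the min-regret sum algorithm in Section \ref{sec:lrs}. Section \ref{sec:lower} gives the lower bound and Section \ref{sec:future} some open problems. The proofs are in Appendices \ref{app:dpc}--\ref{app:lower}.

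\section{Structure of stable matchings and their degrees}
\label{sec:structure}

A \emph{stable pair} is a pair that belongs to some stable matching. A \emph{rotation} exposed in a stable matching $M$ is a cyclic sequence $(u_1,w_1),\dots,(u_t,w_t)$ of pairs of $M$ in which $w_{i+1}$ is the first woman after $w_i$ on the list of $u_i$ who prefers $u_i$ to her partner in $M$. \emph{Eliminating} the rotation moves each $u_i$ to $w_{i+1}$, and produces another stable matching. We use the following standard facts about the set $R$ of all rotations \cite{IL86,Gus87,GI89}; see \cite{Man13} for incomplete lists, and \cite{CT19} for a corrected account of the construction in (F3).

\begin{description}
\item[(F1)] There is a partial order $\preceq$ on $R$ whose down-sets correspond bijectively to the stable matchings. The matching of a down-set is obtained from $M_0$ by eliminating its rotations in any order consistent with $\preceq$.
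\item[(F2)] Each stable pair outside $M_0$ is created by exactly one rotation, and each stable pair outside $M_z$ is removed by exactly one rotation. The rotations that involve a given agent form a chain. Along this chain a man receives ever worse partners, and a woman ever better ones.
\item[(F3)] The rotations have total size $O(m)$. In $O(m)$ time one can compute them, together with a digraph on $R$ with $O(m)$ arcs whose reachability relation is $\preceq$. Hence the matching of a given down-set can be built in $O(m)$ time.
\end{description}

Add to $R$ a least element $\bot$ and a greatest element $\top$, and call the resulting poset $P$. Let $G$ be the digraph of (F3), extended by arcs from $\bot$ to all other elements and from all other elements to $\top$. We say that $S\subseteq P$ is \emph{closed} if it is a down-set with $\bot\in S$ and $\top\notin S$, and we write $M_S$ for the corresponding stable matching. Let $c(\rho)=\{\pi\in P:\pi\preceq\rho\}$. In any digraph, a vertex is considered to reach itself.

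For a stable pair $(u,w)$, let $\rin(u,w)$ be the rotation that creates it, or $\bot$ if it is in $M_0$. Let $\rout(u,w)$ be the rotation that removes it, or $\top$ if it is in $M_z$. We give each $\pi\in P$ two labels, the maxima being over stable pairs:
\[
\alpha(\pi)=\max\{\rank(u,w):\rin(u,w)\preceq\pi\},\qquad
\beta(\pi)=\max\{\rank(w,u):\pi\preceq\rout(u,w)\}.
\]
Thus $\alpha(\pi)$ is the man-degree forced by eliminating $\pi$, and $\beta(\pi)$ is the woman-degree forced by not eliminating it. For $b_z\leq b\leq b_0$ define
\begin{gather*}
S_b=\{\bot\}\cup\{\pi\in P:\beta(\pi)>b\},\qquad f(b)=\max_{\pi\in S_b}\alpha(\pi),\\
\Sigma_b=\{\rout(u,w):(u,w)\text{ is a stable pair and }\rank(w,u)=\beta(\rout(u,w))=b\}.
\end{gather*}
To bring the woman-degree down to $b$ we must eliminate all of $S_b$, and to stop it from falling further we must leave out some member of $\Sigma_b$. The sets $\Sigma_b$ are pairwise disjoint. Also $|\Sigma_b|\leq n$, because each woman has at most one man at rank $b$.

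Finally, assign each rotation to one of the men it involves, and assign $\bot$ and $\top$ to the first man. By (F2) this partitions $P$ into a family $\mathcal C$ of at most $n$ chains.

We refer to the computation of all these objects as \emph{preprocessing}. It takes $O(m)$ time. The labels $\alpha$ and $\beta$ are found by propagating maxima forwards and backwards through a topological order of $G$, and the same order sorts the chains. The sets $\Sigma_b$ need one pass over the stable pairs. The nested sets $S_b$ are represented by bucket-sorting $P$ on $\beta$, after which $f$ is a running maximum.

\section{Algorithm to find a regret-equal stable matching in $O(nm)$ time}
\label{sec:dpc}

\subsection{Description of the algorithm}
Algorithm DPC is shown as Algorithm \ref{alg:dpc}. It rests on the following criterion, proved as Proposition \ref{prop:criterion}. For $b_z\leq b\leq b_0$, the pair $(a,b)$ is attainable if and only if
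\begin{equation}
\label{eq:criterion}
a\geq f(b),\quad\text{and}\quad \sigma\not\preceq\rho\ \text{ for some }\sigma\in\Sigma_b\text{ and some }\rho\in P\text{ with }\alpha(\rho)=a .
\end{equation}
In that case $S_b\cup c(\rho)$ is a closed set whose matching has degree pair $(a,b)$.

Algorithm REDI moves each man down his list, and improves the worst-off women afresh from each position in which he raises the man-degree. We keep its idea of treating one man at a time. By \eqref{eq:criterion}, however, the cost to the men of improving the women is given once and for all by $f$, and only a reachability question remains. This question can be answered for a whole chain in one pass, as in the chain representation of transitive closures \cite{Jag90}.

For a chain $C=(\rho_1\prec\dots\prec\rho_p)$ in $\mathcal C$ and $\pi\in P$, let $e_C(\pi)$ be the least $j$ such that $\pi\preceq\rho_j$, or $p+1$ if there is none. Then $\sigma\not\preceq\rho_j$ exactly when $j<e_C(\sigma)$. So for each $b$, the members of $C$ that are not above all of $\Sigma_b$ form a prefix of $C$, determined by the largest value of $e_C$ on $\Sigma_b$. The algorithm records the resulting degree pairs in a table $A$.

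\begin{algorithm}[ht]
\caption{DPC$(I)$, finds all attainable degree pairs and a regret-equal stable matching.}
\label{alg:dpc}
\begin{algorithmic}[1]
\State Preprocess $I$, and let $A$ be an empty $n\times n$ table
\ForAll{chains $C=(\rho_1,\dots,\rho_p)$ in $\mathcal C$}
  \ForAll{$\pi\in P$ in reverse topological order} \label{line:e1}
    \If{$\pi=\rho_j$ for some $j$}
      \State $e_C(\pi)\gets j$
    \Else
      \State $e_C(\pi)\gets\min\big(\{p+1\}\cup\{e_C(\pi'):(\pi,\pi')\text{ is an arc of }G\}\big)$ \label{line:e2}
    \EndIf
  \EndFor
  \ForAll{$b\in\{b_z,\dots,b_0\}$ with $\Sigma_b\neq\emptyset$} \label{line:b1}
    \State $h\gets\max\{e_C(\sigma):\sigma\in\Sigma_b\}$ \label{line:h}
    \For{$j=1,\dots,h-1$} \label{line:j}
      \If{$\alpha(\rho_j)\geq f(b)$}
        \State $A[\alpha(\rho_j),b]\gets\rho_j$ \label{line:b2}
      \EndIf
    \EndFor
  \EndFor
\EndFor
\State Choose a non-empty cell $(a,b)$ of $A$ minimising $|a-b|$ and, subject to that, $a+b$ \label{line:choose}
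\State \Return $M_S$, where $S=S_b\cup c(A[a,b])$ \label{line:return}
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and time complexity}
The following theorem is proved in Appendix \ref{app:dpc}.

\begin{theorem}
\label{thm:dpc}
On any instance of \smi, Algorithm DPC runs in $O(nm)$ time and returns a regret-equal stable matching whose regret sum is least among the regret-equal stable matchings. The non-empty cells of its table are exactly the attainable degree pairs, and a stable matching with any one of these degree pairs can be recovered in a further $O(m)$ time.
\end{theorem}

\section{Algorithm for dense instances with small $d_0$}
\label{sec:remm}

\subsection{Description of the algorithm}
If $a_0\geq b_0$ then $M_0$ is regret-equal. Otherwise, as observed in \cite{CM20}, only the $2d_0$ woman-degrees $b$ with $a_0-d_0<b\leq b_0$ need to be considered. For these values the sets $\Sigma_b$ have at most $q=2d_0n$ members in total. Algorithm REMM (Algorithm \ref{alg:remm}) computes $e_C(\sigma)$ for just these members $\sigma$, and then finishes in the same way as Algorithm DPC. If $q^\omega>nm$ it simply calls Algorithm DPC, so assume that $q^\omega\leq nm$.

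Two known techniques are used. The first is to locate an answer within a bucket by matrix multiplication and then search that bucket directly, as in algorithms for non-decreasing paths \cite{Vas10,DGZ18}. The second is to halve a topological order recursively, as in the multi-source reachability algorithms of Kogan and Parter \cite{KP26} and of Saha, Xu and Ye \cite{SXY26}. The latter algorithms do not suffice on their own, since $G$ may have $\Theta(m)$ vertices.

\paragraph{Tracks.}
To \emph{$t$-split} an acyclic digraph $(V,E)$, replace each vertex, of in-degree $i$ and out-degree $o$, by a directed path on $\lceil i/t\rceil+1+\lceil o/t\rceil$ vertices. Attach its entering arcs to the first $\lceil i/t\rceil$ vertices of the path and its leaving arcs to the last $\lceil o/t\rceil$, at most $t$ to each. The result is acyclic, has $O(|V|+|E|/t)$ vertices, and has in- and out-degrees at most $t+1$. Moreover, $v$ reaches $v'$ in the original digraph if and only if the first vertex of the path of $v$ reaches some vertex (equivalently, the last vertex) of the path of $v'$.

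Form $G'$ by $1$-splitting $G$ and then, for consecutive members $\rho_j,\rho_{j+1}$ of each chain in $\mathcal C$, adding an arc from the end of the path of $\rho_j$ to the start of the path of $\rho_{j+1}$. The added arcs agree with $\preceq$, so $G'$ is acyclic and still represents $\preceq$ as just described. It has $O(m)$ vertices, and in- and out-degrees at most $2$. Each chain has become a directed path, which we call a \emph{track}, and the tracks partition the vertices of $G'$.

For each required $\sigma$, call the first vertex of its path a \emph{source}. The value $e_C(\sigma)$ is determined by the first vertex, if any, that this source reaches on the track of $C$.

\paragraph{Segments and windows.}
Put
\[ \tau=(nm/q^\omega)^{1/3},\qquad \Delta=\lceil m/(q\tau)\rceil,\qquad k=\lceil n/\tau\rceil . \]
Cut every track into \emph{segments} of $\Delta$ consecutive vertices, the last one possibly shorter. The first vertex of a segment is its \emph{anchor}. Fix a topological order of $G'$ and cut it greedily into intervals, called \emph{windows}, each with at most $k\Delta$ vertices and at most $k$ anchors. Append empty windows until the number of windows is a power of two.

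We precompute a Boolean matrix $B$ with a row for each anchor $y$ and a column for each segment $Z$. We set $B[y,Z]=1$ if $Z$ contains
\begin{itemize}
\item an out-neighbour of a vertex in the segment of $y$, or
\item a vertex that lies in the window of $y$ and is reachable from $y$.
\end{itemize}

\paragraph{Marks and flags.}
Separately for each source $s$, we \emph{mark} vertices known to be reachable from $s$, and \emph{flag} segments known to contain a vertex reachable from $s$. Marks and flags are never removed. The marked vertices of a track always form a suffix of it. The earliest flagged segment of a track is called \emph{active}. For each source and track we store only the start of the marked suffix and the active segment. There are four operations.
\begin{itemize}
\item $\textsc{Flag}(s,Z)$ flags $Z$ and marks all vertices that follow $Z$ on its track.
\item $\textsc{Mark}(s,v)$ marks $v$ and all vertices that follow it on its track. Then, for every arc whose tail is $v$ or a later vertex of the same segment, it calls \textsc{Flag} on the segment containing the head.
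\item $\textsc{Sweep}(J)$, for a window $J$, does the following for each source $s$. The vertices of $J$ take their turns in topological order. A vertex $v$ that at its turn is unmarked and lies in an active segment is \emph{inspected}: if it has a marked in-neighbour, we call $\textsc{Mark}(s,v)$. All other vertices are skipped.
\item $\textsc{Propagate}(J,J')$ is applied to runs $J,J'$ of consecutive windows. It calls $\textsc{Flag}(s,Z)$ whenever $Z$ meets $J'$ and $B[y,Z]=1$ for some anchor $y$ in $J$ that was marked for $s$ when the operation began. One Boolean matrix product finds all such pairs $(s,Z)$.
\end{itemize}
Each window is swept twice. The first sweep finds enough reachable anchors for $B$ to account for the remaining paths through the window. The second sweep converts the resulting flags into exact positions.

\begin{algorithm}[ht]
\caption{REMM$(I)$, returns a regret-equal stable matching.}
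\label{alg:remm}
\begin{algorithmic}[1]
\State Preprocess $I$, and let $q\gets 2d_0n$
\If{$a_0\geq b_0$} \Return $M_0$ \EndIf
\If{$q^\omega>nm$} \Return DPC$(I)$ \EndIf
\State Build $G'$, the segments, the windows and $B$
\State Take as sources the first vertices of the paths of all $\sigma\in\Sigma_b$ with $b>a_0-d_0$
\State Call $\textsc{Mark}(s,s)$ for each source $s$
\State $\textsc{Solve}(\text{the run of all windows})$
\State Read $e_C(\sigma)$ from the marked suffixes, for each such $\sigma$ and each $C\in\mathcal C$
\State Starting from an empty table, run Lines \ref{line:b1}--\ref{line:b2} of Algorithm \ref{alg:dpc} for each $C$, using only $b>a_0-d_0$
\State \Return the matching given by Lines \ref{line:choose}--\ref{line:return} of Algorithm \ref{alg:dpc}
\Statex
\Procedure{Solve}{$J$}
  \If{$J$ is a single window}
    \State $\textsc{Sweep}(J)$; $\textsc{Propagate}(J,J)$; $\textsc{Sweep}(J)$
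  \Else
    \State Let $J_1$ and $J_2$ be the first and second halves of the windows of $J$
    \State $\textsc{Solve}(J_1)$; $\textsc{Propagate}(J_1,J_2)$; $\textsc{Solve}(J_2)$
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and time complexity}
The following theorem is proved in Appendix \ref{app:remm}.

\begin{theorem}
\label{thm:remm}
On any instance of \smi\ with $d_0\geq1$, Algorithm REMM returns a regret-equal stable matching in $O\big((nm)^{2/3}(d_0n)^{\omega/3}\log m\big)$ time.
\end{theorem}

\section{Algorithm to find a min-regret sum stable matching in linear time}
\label{sec:lrs}

The regret sum increases with each degree, so the reachability condition in \eqref{eq:criterion} is not needed. The \emph{Linear Regret Sum Algorithm} (LRS) preprocesses the instance, chooses $b\in\{b_z,\dots,b_0\}$ to minimise $f(b)+b$, and returns $M_{S_b}$. Passing through the nested sets $S_b$ amounts to repeatedly improving the worst-off women, which is the idea behind Gusfield's minimum regret algorithm \cite{Gus87}. The short proof of the next theorem is in Appendix \ref{app:lrs}.

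\begin{theorem}
\label{thm:lrs}
On any instance of \smi, Algorithm LRS returns a min-regret sum stable matching in $O(m)$ time.
\end{theorem}

\section{A conditional lower bound for regret-equal stable matchings}
\label{sec:lower}

Criterion \eqref{eq:criterion} asks whether some vertex in one given set fails to reach some vertex in another. The next theorem shows that every question of this kind about an acyclic digraph can be posed as a regret-equality problem.

\begin{theorem}
\label{thm:reduction}
Let $H=(V,E)$ be an acyclic digraph, let $X,Y\subseteq V$ be non-empty, and let $L\geq5$ be an integer. In $O(L|V|+|E|+L^2)$ time one can construct an instance of \smi\ with $n=O(|V|+|E|/L+L)$, with $d_0=1$ and with all lists of length at most $L$, whose minimum regret-equality score is $0$ if some vertex of $X$ fails to reach some vertex of $Y$, and is $1$ otherwise.
\end{theorem}

In the \emph{Orthogonal Vectors} problem we are given two sets of $N$ vectors in $\{0,1\}^D$, and must decide whether some vector of the first set has inner product $0$ with some vector of the second. The \emph{Orthogonal Vectors conjecture}, in its moderate-dimension form, states that for no $\varepsilon>0$ can this be done in $N^{2-\varepsilon}D^{O(1)}$ time \cite{Wil05,GIKW19}. It was originally derived from the Strong Exponential Time Hypothesis, refutations of which were announced in 2026 (see \cite{Agg26}). We do not use that hypothesis, and as far as we know the conjecture itself remains open.

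\begin{corollary}
\label{cor:ov}
Assume the Orthogonal Vectors conjecture, and let $\varepsilon>0$. No algorithm decides in $O((nm)^{1-\varepsilon})$ time whether an instance of \smi\ has a stable matching of regret-equality score $0$, even if $d_0=1$ and all lists have length at most $5$.
\end{corollary}

Both results are proved in Appendix \ref{app:lower}. Since the corollary concerns score $0$, it applies equally to finding a regret-equal stable matching and to approximating the minimum score within any multiplicative factor.

\section{Future work}
\label{sec:future}

We have shown that a regret-equal stable matching can be found in $O(nm)$ time and a min-regret sum stable matching in $O(m)$ time, which answers both parts of the question in \cite{CM20}. Our conditional lower bound matches the exponent of the first bound on sparse instances only. For complete lists, it is open whether $O(n^{3-\varepsilon})$ time is possible with no restriction on $d_0$. We have not implemented the algorithms, and an experimental comparison of Algorithms DPC and REDI would also be of interest.

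\appendix

\section{Algorithm DPC: correctness and time complexity}
\label{app:dpc}

Proposition \ref{prop:degrees} expresses the two degrees through the labels $\alpha$ and $\beta$. Proposition \ref{prop:criterion} then establishes criterion \eqref{eq:criterion}, from which Theorem \ref{thm:dpc} follows.

\begin{proposition}
\label{prop:degrees}
Let $S$ be closed and let $b_z\leq b\leq b_0$.
\begin{enumerate}
\item[(i)] $d_U(M_S)=\max_{\pi\in S}\alpha(\pi)$ and $d_W(M_S)=\max_{\pi\in P\setminus S}\beta(\pi)$.
\item[(ii)] $S_b$ is closed, and $d_W(M_S)\leq b$ if and only if $S_b\subseteq S$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Consider eliminating the rotations of $S$ from $M_0$, and afterwards all the remaining rotations. The partners that a man $u$ has had by the time $M_S$ is reached are the women $w$ with $\rin(u,w)\in S$. By (F2), his partner in $M_S$ is the worst of them. The stable partners that a woman $w$ has not yet left at that time are the men $u$ with $\rout(u,w)\notin S$. These are her partner in $M_S$ and her later partners, so by (F2) her partner in $M_S$ is the worst of them. Hence
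\[
d_U(M_S)=\max\{\rank(u,w):\rin(u,w)\in S\},\quad
d_W(M_S)=\max\{\rank(w,u):\rout(u,w)\notin S\}.
\]
As $S$ is a down-set, $\rin(u,w)\in S$ if and only if $\rin(u,w)\preceq\pi$ for some $\pi\in S$. Likewise $\rout(u,w)\notin S$ if and only if $\pi\preceq\rout(u,w)$ for some $\pi\notin S$. This gives both formulas.

(ii) If $\pi\preceq\pi'$ then $\beta(\pi)\geq\beta(\pi')$, so $S_b$ is a down-set. It contains $\bot$, and it omits $\top$ because $\beta(\top)=b_z\leq b$. By (i), $d_W(M_S)\leq b$ if and only if $S$ contains every $\pi$ with $\beta(\pi)>b$.
\end{proof}

\begin{proposition}
\label{prop:criterion}
Let $b_z\leq b\leq b_0$. The pair $(a,b)$ is attainable if and only if $a\geq f(b)$ and there are $\sigma\in\Sigma_b$ and $\rho\in P$ with $\alpha(\rho)=a$ and $\sigma\not\preceq\rho$. When these conditions hold, $S=S_b\cup c(\rho)$ is closed and $M_S$ has degree pair $(a,b)$.
\end{proposition}
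\begin{proof}
Suppose that $S$ is closed and $M_S$ has degree pair $(a,b)$. By Proposition \ref{prop:degrees} we have $S_b\subseteq S$, so $a\geq f(b)$, and some $\rho\in S$ has $\alpha(\rho)=a$. Choose $(u,w)\in M_S$ with $\rank(w,u)=b$ and let $\sigma=\rout(u,w)$, so that $\sigma\notin S$. Then $\beta(\sigma)\geq b$ by definition, and $\beta(\sigma)\leq b$ by Proposition \ref{prop:degrees}(i). Thus $\sigma\in\Sigma_b$. Since $S$ is a down-set that contains $\rho$ but not $\sigma$, we have $\sigma\not\preceq\rho$.

Conversely, suppose that the conditions hold, and let $S=S_b\cup c(\rho)$. This is a down-set containing $\bot$. From $\sigma\not\preceq\rho$ we get $\sigma\notin c(\rho)$ and $\sigma\neq\bot$. As $\beta(\sigma)=b$, it follows that $\sigma\notin S$. Therefore $\top\notin S$, and $S$ is closed. The largest value of $\alpha$ on $c(\rho)$ is $\alpha(\rho)=a$, so $d_U(M_S)=\max\{f(b),a\}=a$. Finally $d_W(M_S)\leq b$ because $S_b\subseteq S$, and $d_W(M_S)\geq\beta(\sigma)=b$ because $\sigma\notin S$.
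\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dpc}]
Fix a chain $C=(\rho_1,\dots,\rho_p)$. Clearly $e_C(\rho_j)=j$. If $\pi\notin C$, then $\pi\preceq\rho_j$ if and only if $\pi'\preceq\rho_j$ for some out-neighbour $\pi'$ of $\pi$ in $G$. Hence Lines \ref{line:e1}--\ref{line:e2} compute $e_C$ correctly. With $h$ as on Line \ref{line:h}, we have $j<h$ if and only if $\sigma\not\preceq\rho_j$ for some $\sigma\in\Sigma_b$.

The chains cover $P$. So by Proposition \ref{prop:criterion}, cell $(a,b)$ is filled if and only if $(a,b)$ is attainable, and the set $S_b\cup c(A[a,b])$ then gives a stable matching with this degree pair. One backward search in $G$ finds this set, and (F3) gives its matching, in $O(m)$ time in all. The choice on Line \ref{line:choose} yields the stated optimality.

Preprocessing takes $O(m)$ time. Initialising and scanning $A$ takes $O(n^2)=O(nm)$ time. For each of the at most $n$ chains, computing $e_C$ takes $O(m)$ time, and so do all executions of Line \ref{line:h} together, because the sets $\Sigma_b$ are disjoint. The loop on Line \ref{line:j} has at most $\sum_{C\in\mathcal C}n|C|=n|P|=O(nm)$ iterations overall. The total time is $O(nm)$.
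\end{proof}

\section{Algorithm REMM: correctness and time complexity}
\label{app:remm}

Lemma \ref{lem:marks} shows that the marks are correct, and Lemma \ref{lem:time} bounds the time needed to compute them. In both lemmas $a_0<b_0$ and $q^\omega\leq nm$. There are at most $q$ sources, and $q\geq n$.

\begin{lemma}
\label{lem:marks}
Fix a source $s$. At all times, every marked vertex is reachable from $s$ and every flagged segment contains a vertex reachable from $s$. Once $\textsc{Solve}(J)$ has finished for a window $J$, every vertex of $J$ that is reachable from $s$ is marked.
\end{lemma}
\begin{proof}
In this proof, ``reachable'' without qualification means reachable from $s$. The first assertion follows by induction over the operations. Indeed, tracks are directed paths, \textsc{Mark} is applied only to $s$ and to out-neighbours of marked vertices, and $B[y,Z]=1$ implies that $y$ reaches a vertex of $Z$.

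We need two observations.
\begin{enumerate}
\item[(a)] \emph{If $y$ is marked but the anchor of its segment is not, then the segment of every out-neighbour of $y$ is flagged.} The operation \textsc{Flag} marks whole segments, so $y$ must have been marked by a call $\textsc{Mark}(s,v)$ with $v$ in the segment of $y$ and not after $y$. That call set these flags.
\item[(b)] \emph{If at its turn in a sweep $v$ has a marked in-neighbour and lies in a flagged segment, then $v$ is marked by the end of its turn.} If its segment is not active, then an earlier segment of the track is flagged and $v$ is already marked. If its segment is active, then $v$ is already marked or is inspected.
\end{enumerate}

The windows are processed from first to last. Let $J$ be a window, and assume the second assertion for all earlier windows. Call a vertex of $J$ \emph{covered} if it is reachable from a marked anchor that lies in $J$.

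We claim that in the first sweep of $J$, each reachable $v\in J$ is marked or covered by the end of its turn. We use induction along the topological order. The source is marked from the start, so let $v\neq s$, and let $y$ be a reachable in-neighbour of $v$. Consider the state at the turn of $v$. If $y$ is a covered vertex of $J$, then so is $v$. Otherwise $y$ is marked, by one of the two induction hypotheses. Let $\hat y$ be the anchor of the segment of $y$. It precedes $v$, so there are three cases.
\begin{itemize}
\item $\hat y$ is unmarked. Then the segment of $v$ is flagged by (a), and $v$ becomes marked by (b).
\item $\hat y$ is marked and lies in $J$. Then $v$ is covered.
\item $\hat y$ is marked and lies in an earlier window. Being reachable, it was already marked when that window was finished. The recursion contains a call $\textsc{Propagate}(J_1,J_2)$ with $\hat y$ in $J_1$ and $J$ within $J_2$, made after $\textsc{Solve}(J_1)$ and before $\textsc{Solve}(J_2)$. The segment $Z$ of $v$ meets $J_2$ and has $B[\hat y,Z]=1$, so this call flagged $Z$. By (b), $v$ becomes marked.
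\end{itemize}
This proves the claim.

Next, $\textsc{Propagate}(J,J)$ flags the segment of every vertex covered in the first sweep. So when the second sweep begins, each reachable vertex of $J$ is marked or lies in a flagged segment. Suppose that some reachable vertex of $J$ is unmarked after its turn in the second sweep, and let $v$ be the first. Then $v\neq s$, so $v$ has a reachable in-neighbour, which is marked by the turn of $v$. This contradicts (b).
\end{proof}

\begin{lemma}
\label{lem:time}
Let $T=(nm)^{2/3}q^{\omega/3}$. Building $G'$ and $B$, marking the sources and running \textsc{Solve} take $O(T\log m)$ time in total.
\end{lemma}
\begin{proof}
By the definition of $\tau$,
\[ T=nm/\tau=\tau^2q^\omega . \]
Since $n^2\leq q^\omega\leq nm\leq2n^3$, we have $1\leq\tau\leq(2n)^{1/3}$. Hence $m=O(T)$, $k\leq n$ and $k=\Theta(n/\tau)$. Also $q\leq\sqrt{nm}\leq m$, so $(q\tau)^3=nmq^{3-\omega}\leq m^3$. Thus
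\begin{equation}
\label{eq:qtau}
q\tau\leq m
\end{equation}
and $\Delta=\Theta(m/(q\tau))$. There are $O(n+m/\Delta)=O(q\tau)$ segments. Every non-empty window except the last has $k\Delta$ vertices or $k$ anchors, so there are $O(q\tau/k)$ windows.

\emph{The matrix $B$.} The graph $G'$, the segments and the windows take $O(m)$ time to build. A path between two vertices of a window stays inside that window. Each row of $B$ is therefore found by searching one window and scanning one segment, in $O(k\Delta)$ time. Including initialisation, $B$ costs $O((q\tau)^2+q\tau k\Delta)=O(T+km)=O(T)$.

\emph{Sweeps and calls to \textsc{Mark}.} Fix a source and a track. We show that there are $O(\Delta)$ inspections and $O(1)$ calls to \textsc{Mark} on this track. If the source reaches no vertex of the track, there are none, by Lemma \ref{lem:marks}. Otherwise let $v^*$ be the first vertex that it reaches, and let $J^*$ be the window of $v^*$.
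\begin{itemize}
\item A vertex inspected in a window before $J^*$ precedes $v^*$ and shares a segment with a reachable vertex, so it lies in the segment of $v^*$. There are at most $\Delta$ such vertices. Each is inspected at most twice and none becomes marked.
\item A sweep of $J^*$ inspects vertices of at most one segment of the track, because everything after a flagged segment is marked. It calls \textsc{Mark} at most once on the track, because that call marks all later vertices.
\item After $J^*$ is finished, $v^*$ is marked by Lemma \ref{lem:marks}, and so is the rest of the track. There are no further inspections.
\end{itemize}
The only other possible call is the initial $\textsc{Mark}(s,s)$. Each call to \textsc{Mark} makes $O(\Delta)$ calls to \textsc{Flag}, and each of these updates two stored positions.

No time need be spent on skipped vertices. During a sweep for one source, keep a priority queue containing, for each track, the next vertex of the window that is unmarked and in the active segment, if there is one. Recompute this entry by binary search whenever a vertex of the track is inspected or its stored positions change. Initialising the queue takes $O(n\log m)$ time, and each update takes $O(\log m)$ time. The total over all sources and windows is
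\[ O\Big(\big(qn\cdot q\tau/k+qn\Delta\big)\log m\Big)=O\big((q^2\tau^2+nm/\tau)\log m\big)=O(T\log m). \]

\emph{Calls to \textsc{Propagate}.} Consider one level of the recursion, at which both arguments consist of $t$ windows, and let $K=tk$. Then $k\leq K=O(q\tau)$, and the level has $O(q\tau/K)$ calls. The first argument contains at most $K$ anchors. The second meets at most $n+K$ segments, because on each track all but the first of the segments that it meets have their anchors inside it. Listing these anchors and segments takes $O(m)$ time over the whole level.

Each call multiplies a $q\times K$ matrix by a $K\times(n+K)$ matrix. Cutting them into square blocks of side $\mu=\min\{K,q\}$, this takes $O(qK(n+K)\mu^{\omega-3})$ time. This bound is at least the size of each of the three matrices, so it also covers forming the inputs and setting the flags. The level therefore costs
\[ O\big(m+q^2\tau n\mu^{\omega-3}+q^2\tau K\mu^{\omega-3}\big). \]
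As $\mu\geq k\geq n/\tau$, the second term is at most $q^2n^{\omega-2}\tau^{4-\omega}\leq q^\omega\tau^2=T$. If $K\leq q$, the third term is $q^2\tau K^{\omega-2}\leq q^\omega\tau\leq T$. If $K>q$, it is $q^{\omega-1}\tau K=O(q^\omega\tau^2)=O(T)$. There are $O(\log m)$ levels, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:remm}]
Preprocessing takes $O(m)$ time. This is within the stated bound, since $m\leq2n^2$. If $a_0\geq b_0$, then every attainable pair $(a,b)$ has $a-b\geq a_0-b_0\geq0$, so $M_0$ is regret-equal. If $q^\omega>nm$, then $nm\leq(nm)^{2/3}q^{\omega/3}$ and Theorem \ref{thm:dpc} applies.

In the remaining case, Lemma \ref{lem:marks} shows that the values $e_C(\sigma)$ are correct. As in the proof of Theorem \ref{thm:dpc}, the table then holds exactly the attainable pairs $(a,b)$ with $b>a_0-d_0$. One of these is $(a_0,b_0)$, of score $d_0$. Any attainable pair with $b\leq a_0-d_0$ has $a-b\geq d_0$, and so is no better. Hence the matching returned is regret-equal.

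Filling and scanning the table takes $O(qn+d_0m)$ time. Here $qn\leq q^2\leq T$. By \eqref{eq:qtau}, $d_0\tau=q\tau/(2n)\leq m/(2n)\leq n$, so $d_0m\leq nm/\tau=T$. With Lemma \ref{lem:time} the total is $O(T\log m)$, which is the stated bound because $q=2d_0n$.
\end{proof}

\section{Algorithm LRS: correctness and time complexity}
\label{app:lrs}

\begin{proof}[Proof of Theorem \ref{thm:lrs}]
Let $b^*$ be the value chosen by the algorithm. By Proposition \ref{prop:degrees}, the matching returned has man-degree $f(b^*)$ and woman-degree at most $b^*$. By Proposition \ref{prop:criterion}, every attainable pair $(a,b)$ satisfies $a+b\geq f(b)+b\geq f(b^*)+b^*$. So the matching returned has minimum regret sum. Preprocessing, choosing $b^*$ and building the matching each take $O(m)$ time.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

The realisation of an arbitrary poset as a rotation poset goes back to Irving and Leather \cite{IL86}; see \cite{CR20} for realisations with restricted preferences. The construction below also controls the two degrees.

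\begin{proof}[Proof of Theorem \ref{thm:reduction}]
First $(L-4)$-split $H$, as defined in Section \ref{sec:remm}. Replace each member of $X$ by the first vertex of its path, and each member of $Y$ by the last. This does not change the answer. We keep the names $H$, $X$ and $Y$ for the results. Now $H$ has $O(|V|+|E|/L)$ vertices, and its in- and out-degrees are at most $L-3\leq2(L-4)$.

\emph{Construction.} For each vertex $v$ of $H$ create men $u_v,u'_v$ and women $w_v,w'_v$ with the following lists, best first. The middle parts, shown by dots, are initially empty.
\[
\begin{array}{ll@{\qquad\qquad}ll}
u_v: & w_v\ \cdots\ w'_v & w_v: & u'_v\ \cdots\ u_v\\
u'_v: & w'_v\ \cdots\ w_v & w'_v: & u_v\ \cdots\ u'_v
\end{array}
\]
For each arc $(v_1,v_2)$ choose one woman of $v_1$ and one man of $v_2$, and add each to the middle part of the other's list. By the degree bound, the choices can be made so that no middle part receives more than $L-4$ entries. All lists now have length at most $L-2$.

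Next we pad certain lists using \emph{dummy couples}, each consisting of a man and a woman who rank each other first.
\begin{itemize}
\item For each $y\in Y$, add dummy women to the middle part of the list of $u_y$ until the list has length $L$.
\item For each $x\in X$, add dummy men to the middle part of the list of $w_x$ until the list has length $L$.
\item Create a man $u^*$ who lists $L-2$ dummy women followed by a new woman $w^*$. She lists only $u^*$.
\end{itemize}
To supply the dummies, divide the men being padded into as few groups of size at most $L-1$ as possible, and do the same for the women. Give each group $L-2$ dummy couples of its own. After their own partner, each dummy lists the agents whose lists they pad. Every list then has length at most $L$. There are $O(|X|+|Y|+L)$ dummy couples, so $n=O(|V|+|E|/L+L)$, and the construction takes $O(L|V|+|E|+L^2)$ time.

\emph{The stable matchings.} Say that $v$ is \emph{off} in a matching that contains $(u_v,w_v)$ and $(u'_v,w'_v)$, and \emph{on} in a matching that contains $(u_v,w'_v)$ and $(u'_v,w_v)$. When $v$ is off, its men have their first choices and its women their last. When $v$ is on, the reverse holds. For a vertex set $Q$, let $M(Q)$ be the perfect matching that contains the dummy couples and $(u^*,w^*)$, and in which the vertices of $Q$ are on and all others are off.

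No pair containing a dummy blocks $M(Q)$, since dummies have their first choices. No pair of agents of the same vertex blocks it, since one of the two has their first choice. The pair added for an arc $(v_1,v_2)$ blocks it exactly when both members have their last choices, that is, when $v_1\notin Q$ and $v_2\in Q$. So $M(Q)$ is stable if and only if $Q$ contains all in-neighbours of its members.

There are no other stable matchings. Let $M$ be stable. It is perfect, since $M(\emptyset)$ is stable and perfect \cite{GS85}. It contains every dummy couple, as these are mutual first choices, and hence it contains $(u^*,w^*)$. Take the vertices of $H$ in topological order, and suppose that all vertices before $v$ are on or off in $M$. Apart from $w_v$ and $w'_v$, the men of $v$ list only dummies and women of earlier vertices, all of whom are assigned elsewhere. So $v$ too is on or off. By induction $M=M(Q)$ for some $Q$.

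\emph{The degrees.} In a stable matching $M(Q)$, the man $u^*$ has rank $L-1$. The men $u_y$ with $y\in Y\cap Q$ and the women $w_x$ with $x\in X\setminus Q$ have rank $L$. Everyone else has rank at most $L-2$. Thus
\begin{itemize}
\item $d_U(M(Q))=L$ if $Q\cap Y\neq\emptyset$, and $d_U(M(Q))=L-1$ otherwise;
\item $d_W(M(Q))=L$ if $X\not\subseteq Q$, and $d_W(M(Q))\leq L-2$ otherwise.
\end{itemize}
The man-optimal stable matching is $M(\emptyset)$, with degree pair $(L-1,L)$. So $d_0=1$, and the minimum score is at most $1$.

The score of $M(Q)$ is $0$ if and only if $Q$ contains some $y\in Y$ and omits some $x\in X$. If $M(Q)$ is stable and this happens, then $x$ does not reach $y$, because $Q$ contains every vertex that reaches $y$. Conversely, if some $x\in X$ does not reach some $y\in Y$, let $Q$ be the set of vertices that reach $y$. Then $M(Q)$ is stable and has score $0$.
\end{proof}

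\begin{proof}[Proof of Corollary \ref{cor:ov}]
We may assume that $\varepsilon\leq1/2$. Given two sets $X$ and $Y$ of $N$ vectors in $\{0,1\}^D$, we use the standard three-layer graph (compare \cite{RV13}). It has one vertex for each member of $X$, one for each coordinate, and one for each member of $Y$. There is an arc from $x\in X$ to coordinate $j$ when $x_j=1$, and an arc from $j$ to $y\in Y$ when $y_j=1$. Then $x$ fails to reach $y$ exactly when the two vectors are orthogonal.

Apply Theorem \ref{thm:reduction} with $L=5$. In $O(ND)$ time this gives an instance with $n,m=O(ND)$, with $d_0=1$ and with lists of length at most $5$, which has a stable matching of score $0$ if and only if an orthogonal pair exists. An $O((nm)^{1-\varepsilon})$-time algorithm would therefore solve Orthogonal Vectors in $O((ND)^{2-2\varepsilon})$ time, contrary to the conjecture.
\end{proof}

\end{document}
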